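\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

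\title[Rigidity of the Cole-Hopf transform]{Rigidity of the Cole-Hopf transform in exponential indifference valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask when a pointwise, possibly random, change of variable turns the exponential indifference prices of all bounded claims on a non-traded factor into conditional expectations. For one locally bounded stock, and a semi-martingale factor with the weak representation property, we give a complete classification. Outside the replicable and orthogonal cases, wherever the factor is active the stock must move, under the minimal entropy measure, as a factor martingale minus the average of $p-1$ independent replicas of it, $p$ being the distortion power. This leaves three local models: Brownian, Poisson and binomial. The last exists only for integer $p$. With $d$ stocks, a factor of rank $d$ and non-integer $p$, the same normal form holds and random jumps at predictable times are impossible. For smooth non-degenerate diffusion models with at least two factors and time-independent volatilities, we also treat non-local transformations which are twice differentiable in the supremum norm, have invertible derivative, and are Lipschitz in time. If one of these linearises the pricing equation, then so does the Cole-Hopf transform.
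\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In this article we study when exponential indifference valuation in an incomplete market can be reduced to a linear problem. The standard reduction is the Cole-Hopf, or distortion, transform. We identify markets in which it applies, allowing for jumps, and prove that in several general settings there are no others.

In the classical example, a stock and a non-traded factor are driven by Brownian motions with constant correlation $\rho$. For an agent with risk aversion $\alpha$, the indifference price of a claim $F$ on the factor is
\begin{equation}
\pi_{t}(F)=\frac{p}{\alpha}\log\E^{\Q^{0}}\big[\e^{\alpha F/p}\,\big|\,\cG_{t}\big],\quad 0\leq t\leq T.
\label{eq:CH}
\end{equation}
Here $\Q^{0}$ is the minimal entropy martingale measure, $(\cG_{t})$ is the filtration of the factor, and $p=1/(1-\rho^{2})$ is the \emph{distortion power}. The method goes back to Zariphopoulou \cite{z01}, Henderson \cite{h02} and Musiela and Zariphopoulou \cite{mz04a}, and Tehranchi \cite{t04} removed the Markov assumption. With several diffusion factors it works if all canonical correlations with the stocks equal one constant (Avanesyan, Shkolnikov and Sircar \cite{ass20}, for power utility; compare Kappen \cite{k05}).

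Elsewhere one has had to settle for less. Frei and Schweizer \cite{fs08,fs09} retain the shape of (\ref{eq:CH}), but with a random power that depends on the claim. In a binomial model, Musiela and Zariphopoulou \cite{mz04b} find a two-step formula instead. For L\'evy models there are approximations, such as that of M\'enass\'e and Tankov \cite{mt15}. Our starting point is the paper of Monoyios \cite{m13}. He observes that the transform breaks down in higher dimensions and with random parameters, develops small risk aversion expansions to take its place, and closes by asking about jumps. This raises two questions. Exactly which markets, with or without jumps, admit a formula such as (\ref{eq:CH})? And where the Cole-Hopf transform fails, might a cleverer one succeed?

Our first result answers the first question for one locally bounded stock and any semi-martingale factor with the weak representation property (Theorem \ref{thm:one}). We allow any pointwise change of variable, which may depend on time and on the history of the factor. Leave aside the cases in which every claim is replicable, or every claim is orthogonal to the stock. Then, wherever the factor is active, the $\Q^{0}$-dynamics of the stock must have the form
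\begin{equation}
\ud S=\ud X-\frac{1}{p-1}\big(\ud X^{1}+\cdots+\ud X^{p-1}\big),
\label{eq:rep}
\end{equation}
where $\ud X$ is a martingale increment of the factor and the $\ud X^{j}$ are conditionally independent copies of it. The increment is Brownian, Poisson, or a two-point jump at a predictable time. In the first two cases a fractional number of copies makes sense, by infinite divisibility. In the third, $p$ is forced to be an integer, so that $\rho^{2}\in\{\frac12,\frac23,\frac34,\ldots\}$.

Our second result concerns $d$ locally bounded stocks (Theorem \ref{thm:many}). For $1<p<\infty$ the factor can have at most $d$ independent sources of risk at any time. If it has exactly $d$, then (\ref{eq:CH}) reduces to one functional equation, which we solve for non-integer $p$: again only (\ref{eq:rep}) survives. As a consequence we find the least number of bounded stocks with which (\ref{eq:CH}) can hold in a one-period model whose factor has $m$ outcomes. It is $m-1$ if $p$ is an integer, and $m$ otherwise (Corollary \ref{cor:count}).

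Our third result addresses the second question (Theorem \ref{thm:nonlocal}). Take a smooth non-degenerate diffusion model with at least two factors and time-independent volatilities. We allow arbitrary non-local transformations of the price function, provided that they are twice differentiable at zero in the supremum norm, with invertible derivative, and that these derivatives are Lipschitz in time. Such a transformation linearises the pricing equation only when the Cole-Hopf transform already does. For Brownian factors we also show that three terms of the small risk aversion expansion at time zero decide whether (\ref{eq:CH}) holds (Theorem \ref{thm:three}).

Several ideas in the proofs are borrowed. That a translation invariant certainty equivalent is exponential or linear is a theorem of Nagumo \cite{n30}; Kupper and Schachermayer \cite{ks09} prove a dynamic result of this type. Our integrality argument adapts the use of Jacobians and logarithmic derivatives in value distribution theory \cite{cg72}. Linearisation by point and contact transformations is covered by the theory of Kumei and Bluman \cite{kb82}, and for diffusions the pointwise question is elementary. For non-local transformations we start from the resonance test of normal form theory (compare Zakharov and Schulman \cite{zs80}). We then probe the non-linearity with interacting waves, as is done in inverse problems \cite{klu18}.

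Section \ref{sec:entire} contains the lemma on entire functions from which integrality follows. Section \ref{sec:lin} shows that a linearising change of variable is exponential, and derives a local criterion for (\ref{eq:CH}). The classification is proved in Section \ref{sec:class}, and It\^o process markets are treated in Section \ref{sec:ito}. Section \ref{sec:app} gives examples showing the role of the hypotheses, and an exact formula for the minimal entropy in a jump model.

\section{An integrality property of entire functions}
\label{sec:entire}

In this section $M,M_{1},\ldots,M_{m}$ denote entire functions on $\mathbb C^{d}$ which equal $1$ at the origin and are bounded in modulus by $\e^{c|\theta|}$ for some $c$. Laplace transforms of bounded random vectors are of this kind.

\begin{lemma}
\label{lem:logder}
The averages of $|\nabla M/M|$ over balls centred at the origin are bounded.
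\end{lemma}

\begin{proof}
The function $u=\log|M|$ is subharmonic on $\R^{2d}$, with $u(0)=0$ and $u\leq c|\theta|$. Since $|u|=2u^{+}-u$, its average modulus on the ball $B_{2r}$ is at most $4cr$. Every subharmonic function satisfies
\begin{equation*}
\int_{B_{r}}|\nabla u|\leq\frac{C}{r}\int_{B_{2r}}|u|.
\end{equation*}
Indeed, take $r=1$ by scaling. A cut-off function bounds the mass of $\Delta u$ on $B_{3/2}$ by $C\int_{B_{2}}|u|$, and there $u$ is the potential of this mass plus a harmonic function. The Newtonian kernel and its gradient are locally integrable, which gives the estimate. Finally, $|\nabla u|=|\nabla M/M|$ almost everywhere.
\end{proof}

\begin{lemma}[Integrality]
\label{lem:int}
Let $1\leq m\leq d$ and $g_{i}:=\nabla M_{i}/M_{i}$. Let $c_{m+1},\ldots,c_{d}$ be constant vectors such that
\begin{equation*}
D:=\det(g_{1},\ldots,g_{m},c_{m+1},\ldots,c_{d})
\end{equation*}
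does not vanish at the origin. Suppose that, for some positive $q,\lambda_{1},\ldots,\lambda_{m}$, the function $G:=\sum_{i}\lambda_{i}M_{i}^{-q}$ extends from a neighbourhood of the origin to an entire function. Then $D$ is constant. Moreover, either $1/q$ is an integer, or every $M_{i}$ is the exponential of a linear form.
\end{lemma}

\begin{proof}
Near the origin, the functions $w_{i}:=\lambda_{i}M_{i}^{-q}$ satisfy $\sum_{i}w_{i}g_{i}=-\nabla G/q$. By Cramer's rule $w_{i}=D_{i}/D$, where $D_{i}$ is obtained from $D$ on replacing $g_{i}$ by $-\nabla G/q$. So $w_{i}$ extends meromorphically to $\mathbb C^{d}$. The identity $\nabla w_{i}=-qw_{i}g_{i}$ persists, and the complement of a proper analytic set is connected. Hence $|w_{i}|=\lambda_{i}|M_{i}|^{-q}$ outside such a set.

Let $Z$ be the zero set of $\prod_{i}M_{i}$. Near a regular point of $Z$, write $Z=\{f=0\}$ with $f$ a local coordinate. Each $M_{i}$ is $f^{k_{i}}$ times a non-vanishing holomorphic function, so $g_{i}-k_{i}\nabla f/f$ is holomorphic. As determinants are alternating, each $fD_{i}$ is holomorphic. Choose $i$ with $k_{i}\geq1$. The meromorphic function $w_{i}$ has modulus comparable to $|f|^{-qk_{i}}$. Therefore $qk_{i}$ is a positive integer, and
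\begin{equation}
D=D_{i}/w_{i}=f^{qk_{i}-1}\times(\text{a holomorphic function}).
\label{eq:order}
\end{equation}
Thus $D$ is holomorphic outside the singular set of $Z$. That set has codimension at least two, so $D$ is entire.

By Hadamard's inequality $|D|^{1/m}\leq C\sum_{i}|g_{i}|$. Lemma \ref{lem:logder} and the sub-mean value inequality on large balls show that the subharmonic function $|D|^{1/m}$ is bounded. By Liouville's theorem, $D$ is the non-zero constant $D(0)$. If $Z$ is non-empty, (\ref{eq:order}) now gives $1/q=k_{i}$. If $Z$ is empty, each $\log M_{i}$ is entire with real part at most $c|\theta|$, and so is linear.
\end{proof}

\section{Linearising transforms of indifference price processes}
\label{sec:lin}

We work on a probability space $(\Omega,\cF,\mathbb P)$ with a filtration $\mathbb F=(\cF_{t})_{0\leq t\leq T}$ satisfying the usual conditions, $\cF_{0}$ being trivial. Discounted stock prices form a locally bounded $\R^{d}$-valued semi-martingale $S$. The set $\mathbf M_{f}$ of equivalent local martingale measures with finite entropy relative to $\mathbb P$ is assumed non-empty, and $\Q^{0}\in\mathbf M_{f}$ minimises this entropy. \emph{Expectations, martingales and characteristics refer to $\Q^{0}$ unless another measure is indicated.} We write $I_{t}(\Q|\Q^{0})$ for the conditional relative entropy given $\cF_{t}$, and $\pi(F)$ for the seller's indifference price process.

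\begin{property}[\cite{6a,kabs02,ms05}; see also {\cite[Section 4]{m13}}]
\label{pr:dual}
For bounded $F$,
\begin{equation*}
\pi_{t}(F)=\esssup_{\Q\in\mathbf M_{f}}\Big[\E^{\Q}[F|\cF_{t}]-\frac{1}{\alpha}I_{t}(\Q|\Q^{0})\Big].
\end{equation*}
At $t=0$ there is a unique maximiser $\Q^{F}$. Its density process with respect to $\Q^{0}$ is $\exp(\alpha(\pi(F)-\pi_{0}(F)-\theta^{F}\cdot S))$, where $\theta^{F}\cdot S$ is a martingale under every measure in $\mathbf M_{f}$.
\end{property}

Scaling the claim, we take $\alpha=1$ in this section and the next. Then $\pi_{t}(F+c)=\pi_{t}(F)+c$ for constants $c$, and
\begin{equation}
\E[F|\cF_{t}]\leq\pi_{t}(F)\leq\log\E[\e^{F}|\cF_{t}].
\label{eq:sandwich}
\end{equation}

The \emph{factor} is an $\R^{k}$-valued semi-martingale $Y$, with augmented natural filtration $\mathbb G=(\cG_{t})$ and $\cG_{T}$ non-trivial. A \emph{claim} is a bounded $\cG_{T}$-measurable random variable. We call the factor \emph{autonomous} if every $\mathbb G$-martingale is an $\mathbb F$-martingale.

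\begin{assumption}[Weak representation]
\label{ass:wr}
Every $\mathbb G$-local martingale null at zero has the form $z\cdot Y^{c}+w*(\mu^{Y}-\nu^{Y})$, where $Y^{c}$ is the continuous martingale part of $Y$ and $\mu^{Y}-\nu^{Y}$ is its compensated jump measure.
\end{assumption}

This is assumed throughout. It is invariant under equivalent changes of measure, and holds in discrete time, for point processes, and whenever $Y$ solves a well-posed martingale problem \cite[Sections III.4 and III.5]{js03}.

\begin{definition}
The market is \emph{linearisable} if there are integrable $\cG_{t}$-measurable random variables $U_{t}(x)$, continuous and strictly increasing in $x\in\R$, such that for every claim $F$,
\begin{equation}
U_{t}(\pi_{t}(F))=\E^{\mathbb P}[U_{T}(F)|\cG_{t}],\quad 0\leq t\leq T.
\label{eq:lin}
\end{equation}
\end{definition}

Densities and discount factors can be absorbed into $U$, so the use of $\mathbb P$ here is no restriction.

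\subsection{The form of the transform}

For $p=\infty$ we read the right-hand side of (\ref{eq:CH}) as $\E[F|\cG_{t}]$.

\begin{proposition}
\label{prop:exp}
The market is linearisable if and only if (\ref{eq:CH}) holds for all claims with one constant $p\in[1,\infty]$. The factor is then autonomous.
\end{proposition}

\begin{proof}
By the Bayes rule, (\ref{eq:CH}) is of the form (\ref{eq:lin}). Conversely, assume (\ref{eq:lin}). Constant claims give $U_{t}(x)=\E^{\mathbb P}[U_{T}(x)|\cG_{t}]$. For $A\in\cG_{T}$ put $u_{A}(x):=\E^{\mathbb P}[1_{A}U_{T}(x)]$, and let $h_{c}:=U_{0}(U_{0}^{-1}(\cdot)+c)$. Adding $c$ to the claim $x1_{A}+y1_{A^{c}}$ gives
\begin{equation*}
u_{A}(x+c)+u_{A^{c}}(y+c)=h_{c}\big(u_{A}(x)+u_{A^{c}}(y)\big).
\end{equation*}
For $0<\mathbb P(A)<1$ this is Pexider's equation on a rectangle, in the variables $u_{A}(x)$ and $u_{A^{c}}(y)$. So the continuous function $h_{c}$ is affine. Its slope is continuous in $c$, and $h_{c+c'}=h_{c}\circ h_{c'}$, so the slope is $\e^{\gamma c}$ for some $\gamma\in\R$. As $A$ is arbitrary, $V:=U_{T}-U_{T}(0)$ almost surely satisfies
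\begin{equation*}
V(x+c)=V(c)+\e^{\gamma c}V(x),\quad x,c\in\R.
\end{equation*}
If $\gamma\neq0$, symmetry in $x$ and $c$ shows that $V(x)$ is a positive random multiple of $(\e^{\gamma x}-1)/\gamma$. If $\gamma=0$, then $V$ is linear. Hence, for some $\mathbb P'\sim\mathbb P$,
\begin{equation*}
\pi_{t}(F)=\gamma^{-1}\log\E^{\mathbb P'}[\e^{\gamma F}|\cG_{t}],
\end{equation*}
with the usual reading at $\gamma=0$. Apply the lower bound in (\ref{eq:sandwich}) to $\varepsilon F$, and let $\varepsilon\to0$ from both sides. This gives $\E^{\mathbb P'}[F|\cG_{t}]=\E[F|\cF_{t}]$. So $\mathbb P'=\Q^{0}$ on $\cG_{T}$, and the factor is autonomous. Finally (\ref{eq:sandwich}) gives $0\leq\gamma\leq1$, and we put $p=1/\gamma$.
\end{proof}

\subsection{A local criterion}

Suppose that the factor is autonomous, so that $Y$ has the same characteristics in $\mathbb G$ and in $\mathbb F$. Call $t$ \emph{scheduled} if the compensator of the jump measure of $(S,Y)$ has an atom at $t$. Let $\Lambda$ be counting measure on the scheduled times, plus a continuous increasing process which dominates the remaining characteristics. The abbreviation a.e.\ refers to $\Q^{0}(\mathrm d\omega)\Lambda(\mathrm dt)$.

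At unscheduled times, $c_{t}$ and $K_{t}(\mathrm dx,\mathrm dy)$ denote the diffusion matrix and L\'evy kernel of $(S,Y)$ relative to $\Lambda$. The blocks of $c$ are written $c^{SS},c^{YS},c^{YY}$, and $\lambda_{t}$ is the $y$-marginal of $K_{t}$ on $\R^{k}\setminus\{0\}$. At scheduled times $c_{t}=0$, $K_{t}$ is the law of $(\Delta S_{t},\Delta Y_{t})$ given $\cF_{t-}$, and $\lambda_{t}$ is its $y$-marginal on all of $\R^{k}$. Since $S$ is locally bounded, $x$ is bounded on the support of $K_{t}$, a.e.

A $\mathbb G$-local martingale $L$ has continuous part $z\cdot Y^{c}$ and jumps $v_{t}(\Delta Y_{t})$. Here $v_{t}(0)=0$ at unscheduled times and $\int v_{t}\ud\lambda_{t}=0$ at scheduled ones. We call $\ell=(z,v)$ its \emph{coefficient}. For $1\leq p<\infty$ and $\theta\in\R^{d}$, set
\begin{align}
H_{t}(\ell,\theta):={}&\tfrac12p(p-1)\,z\cdot c^{YY}_{t}z-p\,z\cdot c_{t}^{YS}\theta+\tfrac12\theta\cdot c_{t}^{SS}\theta\nonumber\\
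&+\int\big[(1+v(y))^{p}\e^{-\theta\cdot x}-1-pv(y)+\theta\cdot x\big]K_{t}(\mathrm dx,\mathrm dy).
\label{eq:H}
\end{align}
This is convex in $\theta$. Let $\mathcal N$ be the set of positive $\mathbb G$-martingales $N=\mathcal E(L)$ for which $N$ and $1/N$ are bounded.

\begin{proposition}
\label{prop:local}
Let the factor be autonomous and $1\leq p<\infty$. Then (\ref{eq:CH}) holds for all claims if and only if, for every $\mathcal E(L)\in\mathcal N$ with coefficient $\ell$, the function $H_{t}(\ell_{t},\cdot)$ attains the minimum value zero, a.e.
\end{proposition}

\begin{proof}
Up to a constant, every claim is $F=p\log N_{T}$ with $N\in\mathcal N$, and (\ref{eq:CH}) says that $\pi(F)=p\log N$. For $S$-integrable $\theta$ put $X^{\theta}:=N^{p}\exp(-\theta\cdot S)$. By It\^o's formula, on each predictable set $\{|\theta|\leq n\}$ the processes $X^{\theta}$ and $[X^{\theta},S]$ have the drifts
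\begin{equation*}
X^{\theta}_{-}H(\ell,\theta)\ud\Lambda\quad\text{and}\quad-X^{\theta}_{-}\nabla_{\theta}H(\ell,\theta)\ud\Lambda.
\end{equation*}
If (\ref{eq:CH}) holds, then $X^{\theta^{F}}$ is the density process of the local martingale measure $\Q^{F}$. Both drifts vanish, and convexity gives the criterion.

Conversely, assume the criterion. The ratio of $X^{\theta^{F}}$ to the martingale $\exp(\pi(F)-\theta^{F}\cdot S)$ is bounded, and equals one at $T$. So $X^{\theta^{F}}$ is a special semi-martingale of class (D) with non-negative drift, and hence a submartingale. It therefore lies below that martingale, which means that $p\log N\leq\pi(F)$.

For the reverse inequality, let $\theta$ be the minimiser of least norm, which is predictable. Put $\theta^{n}:=\theta1_{\{|\theta|\leq n\}}$ and $N^{n}:=\mathcal E(1_{\{|\theta|\leq n\}}\cdot L)$. Then $(N^{n})^{p}\exp(-\theta^{n}\cdot S)$ is a local martingale. Also $N^{n}\to N$ uniformly in probability, and the jumps of $\log N^{n}$ are bounded uniformly in $n$. So there are stopping times $\tau_{n}$, with $\Q^{0}(\tau_{n}<T)\to0$, up to which $\theta^{n}\cdot S$ is bounded and $\log N^{n}$ is bounded uniformly in $n$. For $\Q\in\mathbf M_{f}$, the entropy inequality gives
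\begin{equation*}
\E^{\Q}\big[p\log N^{n}_{\tau_{n}}-p\log N^{n}_{t\wedge\tau_{n}}\,\big|\,\cF_{t}\big]\leq I_{t}(\Q|\Q^{0}).
\end{equation*}
Letting $n\to\infty$ and using Property \ref{pr:dual}, we obtain $\pi_{t}(F)\leq p\log N_{t}$.
\end{proof}

\section{Classification of linearisable semi-martingale markets}
\label{sec:class}

We continue with an autonomous factor, and drop $(t,\omega)$ from the notation where possible. The instantaneous variance of a stock position $\theta$ combined with a factor coefficient $(z,v)$ is
\begin{equation*}
(\theta,z)\cdot c\,(\theta,z)+\int(\theta\cdot x+v(y))^{2}K(\mathrm dx,\mathrm dy).
\end{equation*}
Modulo null vectors, this is the squared norm of a Hilbert space. Let $\cH$ be the subspace of factor coefficients, and $\Pi$ the orthogonal projection onto the stock positions. The \emph{rank} of the factor is $n:=\dim\cH$.

When $n$ is finite, $\lambda$ is carried by finitely many points $y_{1},\ldots,y_{m}$, with masses $\lambda_{i}>0$. Let $r$ be the rank of $c^{YY}$. Then $n=r+m$ at unscheduled times, and $n=m-1$ at scheduled times. We use orthonormal coordinates $z\in\R^{r}$, in which $c^{YS}$ becomes an $r\times d$ matrix $C$. Define
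\begin{equation*}
M_{i}(\theta):=\frac{1}{\lambda_{i}}\int\e^{-\theta\cdot x}K(\mathrm dx,\{y_{i}\}),\qquad\psi(\theta):=H(0,\theta).
\end{equation*}
Thus $M_{i}$ is the Laplace transform of the stock jump given the factor jump $y_{i}$. The functions $M_{i}$ and $\psi$ are entire. For $p>1$ we put $q:=1/(p-1)$. The following definition makes (\ref{eq:rep}) precise.

\begin{definition}
At a point where $n=d$, the market has \emph{replica form} with power $p\in(1,\infty)$ if there are $x_{1},\ldots,x_{m}\in\R^{d}$ for which one of the following holds.
\begin{itemize}
\item[(a)] The time is unscheduled, the rows of $C$ and the $x_{i}$ together form a basis of $\R^{d}$, and
\begin{equation*}
c^{SS}=pq\,C^{\top}C,\qquad K=\sum_{i}\lambda_{i}\big(\delta_{(x_{i},y_{i})}+(p-1)\delta_{(-qx_{i},0)}\big).
\end{equation*}
\item[(b)] The time is scheduled, $p$ is an integer, the $x_{i}$ are affinely independent, and $K$ is the law of
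\begin{equation*}
\big(x_{J_{0}}-q(x_{J_{1}}+\cdots+x_{J_{p-1}}),\;y_{J_{0}}\big),
\end{equation*}
where $J_{0},\ldots,J_{p-1}$ are independent indices with law $(\lambda_{i})$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:many}
Let $S$ be locally bounded, let Assumption \ref{ass:wr} hold, and let $1<p<\infty$.
\begin{itemize}
\item[(i)] If the market is linearisable with power $p$, then a.e.
\begin{equation}
\Vert\Pi\ell\Vert^{2}=(1-1/p)\Vert\ell\Vert^{2},\quad\ell\in\cH.
\label{eq:angle}
\end{equation}
In particular $n\leq d$. For continuous $S$, autonomy and (\ref{eq:angle}) are also sufficient.
\item[(ii)] If the market is linearisable with power $p$, then a.e.\ on $\{n=d\}$ the map $\Pi$ is injective on $\cH$ and
\begin{equation}
\psi(\theta)=\frac{pq}{2}|C\theta|^{2}+\sum_{i=1}^{m}\lambda_{i}\big[M_{i}(\theta)+(p-1)M_{i}(\theta)^{-q}-p\big],\quad\theta\in\R^{d}.
\label{eq:fe}
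\end{equation}
If $n\in\{0,d\}$ a.e., autonomy and these two conditions are also sufficient.
\item[(iii)] At a point where $n=d$, replica form implies the two conditions in (ii). If $p$ is not an integer, those conditions imply that the time is unscheduled and that the market has replica form.
\end{itemize}
\end{theorem}

With one stock, no hypothesis on the rank or on the power is needed.

\begin{theorem}
\label{thm:one}
Let $d=1$, let $S$ be locally bounded, and let Assumption \ref{ass:wr} hold. The market is linearisable if and only if the factor is autonomous and one of the following holds.
\begin{itemize}
\item[(i)] Every claim is replicable, with a gains process that is a martingale. Then $p=\infty$.
\item[(ii)] Every bounded $\mathbb G$-martingale is orthogonal to $S$. Then $p=1$.
\item[(iii)] For a constant $p\in(1,\infty)$, a.e.\ on $\{n\geq1\}$ we have $n=1$ and the market has replica form with power $p$.
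\end{itemize}
Explicitly, the three possibilities in (iii) are as follows, with $x\neq0$.
\begin{itemize}
\item \emph{Brownian.} The time is unscheduled, $K=0$, and the squared correlation between stock and factor is $1-1/p$.
\item \emph{Poisson.} The time is unscheduled and $c=0$. The factor has one possible jump, at which the stock jumps by $x$. At $p-1$ times the rate of that jump, the stock alone jumps by $-x/(p-1)$. There are no other jumps.
\item \emph{Binomial.} The time is scheduled and $p$ is an integer. The factor has two outcomes, labelled by a Bernoulli variable $b$, and $\Delta S=x(b-b'/(p-1))$, where $b'$ is an independent sum of $p-1$ independent copies of $b$.
\end{itemize}
\end{theorem}

The type, the jump sizes and the intensities may all vary with $(t,\omega)$.

\begin{remark}[Why replicas work]
In case (b) of the definition, the value of the claim after the jump is $pu(J_{0})$ for some function $u$. Choose $\theta$ so that $\theta\cdot x_{i}=(p-1)u(i)$ up to a constant. The hedged position is then $u(J_{0})+\cdots+u(J_{p-1})$, whose exponential moment is the $p$th power in (\ref{eq:CH}). The content of the theorems is that, under their hypotheses, there is no other mechanism.
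\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:many}]
\emph{Part (i).} Let $\mathcal D\subset C_{c}(\R^{k}\setminus\{0\})$ be a countable rational vector space such that each element of $C_{c}(\R^{k}\setminus\{0\})$ is a uniform limit from $\mathcal D$ with a common compact support. For rational $z$ and $w\in\mathcal D$ with $|w|\leq1/4$, put $L=z\cdot Y^{c}+w*(\mu^{Y}-\nu^{Y})$. After stopping, $\mathcal E(L)$ lies in $\mathcal N$. By Proposition \ref{prop:local}, outside one null set,
\begin{equation}
\min_{\theta}H(\ell,\theta)=0
\label{eq:min}
\end{equation}
for all of the corresponding coefficients $\ell$. Fix a point outside this null set. As $\varepsilon\downarrow0$ through the rationals,
\begin{equation*}
2\varepsilon^{-2}H(\varepsilon\ell,\varepsilon\theta)\longrightarrow p(p-1)\Vert\ell\Vert^{2}-2p\langle\ell,\theta\rangle+\Vert\theta\Vert^{2}.
\end{equation*}
Modulo null vectors, these are convex functions of $\theta$ with a coercive limit, so their minima converge. The limit is minimised at $\theta=p\Pi\ell$, with value $p(p-1)\Vert\ell\Vert^{2}-p^{2}\Vert\Pi\ell\Vert^{2}$. This proves (\ref{eq:angle}) on a set whose multiples are dense in $\cH$, and hence on $\cH$. The argument is also valid for $p=1$.

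For $p>1$ it follows that $\Pi$ is injective on $\cH$, so $n\leq d$. If $S$ is continuous then $\Pi(0,v)=0$, so (\ref{eq:angle}) forces every $v$ to be null. Then $2H$ equals the quadratic above, and Proposition \ref{prop:local} gives sufficiency.

\emph{Necessity in (ii).} Let $n=d$. Then $\Pi$ is a bijection from $\cH$ onto the stock positions, and the Hessian of $\psi$ at zero is positive definite. By the implicit function theorem, for small $\ell$ the minimiser $\theta(\ell)$ of $H(\ell,\cdot)$ is smooth in $\ell$, with derivative $p\Pi$ at zero. So (\ref{eq:min}), known on a dense set of small $\ell$, holds for all small $\ell$. Moreover $\ell\mapsto\theta(\ell)$ is a local diffeomorphism.

We can therefore exchange the roles of the two variables. For small $\theta$, the function $H(\cdot,\theta)$ is non-negative on a neighbourhood of zero and vanishes at an interior point of it. It is convex on $\{v>-1\}$, so its minimum there is zero. With $v_{i}:=v(y_{i})$,
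\begin{equation}
H(\ell,\theta)=\psi(\theta)+\tfrac12p(p-1)|z|^{2}-p\,z\cdot C\theta+\sum_{i}\lambda_{i}\big[((1+v_{i})^{p}-1)M_{i}-pv_{i}\big].
\label{eq:H2}
\end{equation}
At an unscheduled time the minimum is at
\begin{equation}
z=qC\theta,\qquad 1+v_{i}=M_{i}(\theta)^{-q},
\label{eq:match}
\end{equation}
and equating it to zero gives (\ref{eq:fe}). At a scheduled time we minimise $H=\sum_{i}\lambda_{i}(1+v_{i})^{p}M_{i}-1$ subject to $\sum_{i}\lambda_{i}v_{i}=0$. By H\"older's inequality the minimum is $(\sum_{i}\lambda_{i}M_{i}^{-q})^{1-p}-1$, so
\begin{equation}
\sum_{i}\lambda_{i}M_{i}(\theta)^{-q}=1.
\label{eq:fes}
\end{equation}
Here $\psi=\sum_{i}\lambda_{i}M_{i}-1$, so (\ref{eq:fes}) is equivalent to (\ref{eq:fe}). In both cases the identity extends to $\R^{d}$ by analyticity.

\emph{Use of Lemma \ref{lem:int}.} Assume the two conditions of (ii) at a point where $n=d$, and let $g_{i}:=\nabla M_{i}/M_{i}$. We have
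\begin{equation*}
\langle\ell,\theta\rangle=\theta\cdot\Big(C^{\top}z-\sum_{i}\lambda_{i}v_{i}g_{i}(0)\Big).
\end{equation*}
At an unscheduled time, injectivity of $\Pi$ therefore says that the rows of $C$ and the $g_{i}(0)$ form a basis. By (\ref{eq:fe}), $\sum_{i}\lambda_{i}M_{i}^{-q}$ extends to an entire function. So Lemma \ref{lem:int} applies if $m\geq1$, with the rows of $C$ as constant vectors. At a scheduled time, injectivity says that the vectors $(1,g_{i}(0))$ form a basis of $\R^{d+1}$. We then apply the lemma on $\mathbb C^{d+1}$ to the functions $\e^{\theta_{0}}M_{i}(\theta)$, for which $G=\e^{-q\theta_{0}}$. In either case the determinant is constant, so the basis property holds at every $\theta$.

\emph{Sufficiency in (ii).} We check the criterion of Proposition \ref{prop:local}. Where $n=0$ we have $H=\psi$, which has minimum zero. Where $n=d$, substituting (\ref{eq:fe}) in (\ref{eq:H2}) gives
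\begin{equation*}
H(\ell,\theta)=\tfrac12p(p-1)|z-qC\theta|^{2}+\sum_{i}\lambda_{i}\big[(1+v_{i})^{p}M_{i}+(p-1)M_{i}^{-q}-p(1+v_{i})\big].
\end{equation*}
By the arithmetic-geometric mean inequality every term is non-negative, and all terms vanish under (\ref{eq:match}). On a sublevel set of $H(\ell,\cdot)$, both $C\theta$ and the $\log M_{i}$ are bounded. Hence so is $\psi$, by (\ref{eq:fe}). Since $\psi$ is convex with a strict minimum at zero, the sublevel set is bounded. A minimiser thus exists, and it satisfies
\begin{equation*}
p\,C^{\top}(qC\theta-z)+\sum_{i}\lambda_{i}\big[(1+v_{i})^{p}M_{i}-M_{i}^{-q}\big]g_{i}=0.
\end{equation*}
At an unscheduled time the basis property gives (\ref{eq:match}), because $1+q=pq$. At a scheduled time, the only linear relation among the $g_{i}$, up to scale, is the derivative $\sum_{i}\lambda_{i}M_{i}^{-q}g_{i}=0$ of (\ref{eq:fes}). So $1+v_{i}$ is proportional to $M_{i}^{-q}$. Both have mean one under $\lambda$, and (\ref{eq:match}) follows again.

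\emph{Part (iii).} In replica form, $M_{i}=\e^{-\theta\cdot x_{i}}$ in case (a), while in case (b)
\begin{equation}
M_{i}(\theta)=\e^{-\theta\cdot x_{i}}\Big(\sum_{j}\lambda_{j}\e^{q\theta\cdot x_{j}}\Big)^{p-1}.
\label{eq:Mrep}
\end{equation}
The two conditions follow by substitution.

Conversely, suppose that they hold and that $1/q=p-1$ is not an integer. Lemma \ref{lem:int} gives $M_{i}=\e^{-\theta\cdot x_{i}}$, with $x_{i}=-g_{i}(0)$. At a scheduled time, differentiating (\ref{eq:fes}) twice would give $x_{i}=0$ for all $i$, contrary to the basis property. So the time is unscheduled, and
\begin{equation*}
\psi(\theta)=\frac{pq}{2}|C\theta|^{2}+\sum_{i}\lambda_{i}\big[\e^{-\theta\cdot x_{i}}+(p-1)\e^{q\theta\cdot x_{i}}-p\big].
\end{equation*}
Uniqueness in the L\'evy-Khintchine formula identifies $c^{SS}$ and the L\'evy kernel of $S$. The part of $K$ with $y\neq0$ is $\sum_{i}\lambda_{i}\delta_{(x_{i},y_{i})}$, and (a) follows.
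\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Proposition \ref{prop:exp} we may assume autonomy, and we must decide when (\ref{eq:CH}) holds.

If it holds with $p=\infty$, then $\Q^{0}$ is the maximiser in Property \ref{pr:dual}, so $F=\pi_{0}(F)+(\theta^{F}\cdot S)_{T}$. Conversely, a martingale gains process replicating a claim is bounded, so $\E^{\Q}[F|\cF_{t}]$ does not depend on $\Q\in\mathbf M_{f}$. This gives (\ref{eq:CH}) with $p=\infty$.

If it holds with $p=1$, then (\ref{eq:angle}) gives $\Pi=0$ on $\cH$, which is the orthogonality in (ii). Conversely, for $p=1$ and $\Pi\ell=0$,
\begin{equation*}
H(\ell,\theta)=\tfrac12c^{SS}\theta^{2}+\int(1+v)(\e^{-\theta x}-1+\theta x)\ud K,
\end{equation*}
which has minimum zero, and Proposition \ref{prop:local} applies.

Let $1<p<\infty$. By Theorem \ref{thm:many}, condition (iii) is sufficient, $n\leq1$ is necessary, and only integer $p$ remains to be considered where $n=1$. At an unscheduled time either $m=0$, or $m=1$ and the determinant $g_{1}$ is constant. In the latter case $M_{1}$ is an exponential. In both cases we conclude as in the last part of the previous proof. At a scheduled time $m=2$, and the determinant $g_{2}-g_{1}$ is a non-zero constant. Hence $M_{2}=M_{1}\e^{-\theta x}$ for some $x\neq0$. Solving (\ref{eq:fes}) for $M_{1}$ gives (\ref{eq:Mrep}) with $x_{1}=0$ and $x_{2}=x$.
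\end{proof}

\section{Linearisation in It\^o process markets}
\label{sec:ito}

We now restore $\alpha$, and let $\mathbb F$ be a Brownian filtration. Under $\Q^{0}$ there is a multi-dimensional Brownian motion $W$ with the representation property, and we take $\ud S_{t}=\mathrm{diag}(S_{t})\sigma_{t}\ud W_{t}$. Let $\Pi^{\perp}_{t}$ be the orthogonal projection onto the kernel of $\sigma_{t}$. By Property \ref{pr:dual} and It\^o's formula, the price is a bounded solution of
\begin{equation}
\ud\pi_{t}=-\frac{\alpha}{2}|\Pi_{t}^{\perp}Z_{t}|^{2}\ud t+Z_{t}\cdot\ud W_{t},\qquad\pi_{T}=F.
\label{eq:bsde}
\end{equation}
Bounded solutions are unique \cite{kob00}. By Kramkov and Pulido \cite[Theorem 3.2]{kp16}, when $\alpha\Vert F\Vert_{\infty}$ is below a universal constant the solution is a convergent power series. It begins
\begin{equation}
\pi_{0}(F)=\E[F]+\frac{\alpha}{2}\E\int_{0}^{T}|\Pi^{\perp}Z^{1}|^{2}\ud t+\alpha^{2}\E\int_{0}^{T}\Pi^{\perp}Z^{1}\cdot Z^{2}\ud t+O(\alpha^{3}\Vert F\Vert_{\infty}^{4}).
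\label{eq:series}
\end{equation}
Here $Z^{1}$ and $Z^{2}$ are the integrands in the martingale representations of $F$ and of $\frac12\int_{0}^{T}|\Pi^{\perp}Z^{1}|^{2}\ud t$. The $j$th term is $O(\alpha^{j-1}\Vert F\Vert_{\infty}^{j})$, uniformly in the model.

\subsection{Three terms of the expansion}

Let the factor be a $k$-dimensional Brownian motion $Y=\beta\cdot W$, so that $\beta\beta^{\top}=I$. Its unhedgeable covariance $a^{\perp}:=\beta\Pi^{\perp}\beta^{\top}$ may depend on all of $\mathbb F$, as in models with stochastic correlation. Write $\kappa_{2}(F)$ and $\kappa_{3}(F)$ for the second and third cumulants of $F$.

\begin{theorem}
\label{thm:three}
In this setting, suppose that there is a constant $\gamma$ such that every claim satisfies, as $\alpha\downarrow0$,
\begin{equation*}
\pi_{0}(F)=\E[F]+\tfrac12\alpha\gamma\kappa_{2}(F)+\tfrac16\alpha^{2}\gamma^{2}\kappa_{3}(F)+o(\alpha^{2}).
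\end{equation*}
Then $a^{\perp}=\gamma I$ a.e., and (\ref{eq:CH}) holds for all $t$ and $\alpha$, with $p=1/\gamma$.
\end{theorem}

\begin{proof}
Fix a unit vector $e$, and put $A_{t}:=e\cdot a^{\perp}_{t}e\in[0,1]$. For almost every $t$, we have $h^{-1}\E\int_{t}^{t+h}|A_{s}-A_{t}|^{2}\ud s\to0$ as $h\downarrow0$. For such $t$, take $F=f(e\cdot(Y_{t+h}-Y_{t})/\sqrt h)$, where $f$ is bounded and Lipschitz and $\kappa_{3}(F)\neq0$. The cumulants of $F$ do not depend on $h$.

Let $\eta$ and $\chi$ be the integrands of $F$ and of $\frac12\int\eta^{2}\ud s$ with respect to $e\cdot Y$. They vanish outside $(t,t+h]$ and are independent of $\cF_{t}$. Moreover $\eta^{2}\leq C/h$ and $\E\int\chi^{2}\ud s\leq C$. It\^o's formula gives $\E\int\eta^{2}\ud s=\kappa_{2}$ and $\E\int\eta\chi\ud s=\kappa_{3}/6$.

Now $Z^{1}=\eta\beta^{\top}e$, and $\int A_{s}\eta_{s}^{2}\ud s-A_{t}\int\eta_{s}^{2}\ud s\to0$ in $L^{2}$. So on $(t,t+h]$ the process $Z^{2}-A_{t}\chi\beta^{\top}e$ tends to zero in $L^{2}(\Q^{0}\otimes\mathrm ds)$. The coefficients of $\alpha$ and $\alpha^{2}$ in (\ref{eq:series}) therefore tend to $\E[A_{t}]\kappa_{2}/2$ and $\E[A_{t}^{2}]\kappa_{3}/6$. Hence $\E[A_{t}]=\gamma$ and $\E[A_{t}^{2}]=\gamma^{2}$, so $A_{t}=\gamma$. Varying $e$ gives $a^{\perp}=\gamma I$. The right-hand side of (\ref{eq:CH}) then solves (\ref{eq:bsde}).
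\end{proof}

Two terms would not suffice. If $a^{\perp}$ is independent of $Y$ with mean $\gamma I$, the first order correction, which is the one computed in \cite{m13}, equals $\frac12\alpha\gamma\kappa_{2}(F)$ for every claim.

\subsection{Non-local transformations}

Now let $\sigma_{t}=\sigma(Y_{t})$, and let the $\Q^{0}$-dynamics of the factor in $\R^{k}$ be
\begin{equation*}
\ud Y_{t}=b(t,Y_{t})\ud t+\beta(Y_{t})\ud W_{t}.
\end{equation*}
We assume that $b,\beta,\sigma$ are smooth and that $\sigma$ has constant rank. We also assume that $\beta$, and all spatial derivatives of $b$ and $\beta$ of positive order, are bounded. Put $a:=\beta\beta^{\top}$ and $a^{\perp}:=\beta\Pi^{\perp}\beta^{\top}$, and let $\cA_{t}$ be the generator of $Y$. Let $T_{s,t}f(y)$ be the value at time $s$ of the solution of (\ref{eq:bsde}) for the claim $f(Y_{t})$, given $Y_{s}=y$. This is the solution operator of the pricing equation
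\begin{equation}
\partial_{s}u+\cA_{s}u+\frac{\alpha}{2}\nabla u\cdot a^{\perp}\nabla u=0.
\label{eq:pde}
\end{equation}
Let $E$ be the algebra of bounded Borel functions with the supremum norm, or any closed subalgebra which contains $C_{c}^{\infty}$ and is preserved by the $T_{s,t}$.

\begin{definition}
Equation (\ref{eq:pde}) is \emph{smoothly linearisable} if there are maps $\Phi_{t}$, from a neighbourhood of zero in $E$ to a Banach space, and continuous affine maps $R_{s,t}$ such that
\begin{equation*}
\Phi_{s}\circ T_{s,t}=R_{s,t}\circ\Phi_{t}\quad\text{near zero},\qquad0\leq s\leq t\leq T.
\end{equation*}
Each $\Phi_{t}$ is to be twice Fr\'echet differentiable at zero, with $\Phi_{t}'(0)$ invertible, and $\Phi_{t}'(0)$ and $\Phi_{t}''(0)$ are to be Lipschitz in $t$ in operator norm.
\end{definition}

No locality or monotonicity is required of $\Phi_{t}$.

\begin{theorem}
\label{thm:nonlocal}
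Under the above conditions on $b,\beta,\sigma$, the following hold.
\begin{itemize}
\item[(i)] If (\ref{eq:pde}) is smoothly linearisable, then $a^{\perp}(y)$ is a scalar multiple of $a(y)$ for each $y$.
\item[(ii)] Let $k\geq2$ and let $a$ be everywhere invertible. Then (\ref{eq:pde}) is smoothly linearisable if and only if $a^{\perp}=\gamma a$ for a constant $\gamma$. In that case (\ref{eq:CH}) holds with $p=1/\gamma$.
\end{itemize}
\end{theorem}

For instance, with one stock and two non-degenerate factors, $a-a^{\perp}$ has rank at most one. So there is no smooth linearisation unless the stock is uncorrelated with both factors.

We shall need the standard construction of Gaussian beams. A \emph{ray} is a trajectory $(y(s),\xi(s))$ of the Hamiltonian $\frac12\xi\cdot a(y)\xi$.

\begin{property}[Gaussian beams; see Ralston \cite{r82}]
\label{pr:beam}
Let $\cA$ be a second order operator with smooth coefficients and principal part $\frac12\sum a_{ij}\partial_{i}\partial_{j}$, where $a$ is positive definite. For each ray on $[-s_{0},s_{0}]$ and each $j$, there are smooth functions $f=A(s,y;\varepsilon)\e^{\ii\phi(s,y)/\varepsilon}$, supported in a thin tube around the ray, with
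\begin{equation*}
\partial_{s}f=\ii\varepsilon\cA f+O(\varepsilon^{j})\quad\text{uniformly},\qquad\mathrm{Im}\,\phi\geq c|y-y(s)|^{2}\quad\text{on the tube}.
\end{equation*}
On the ray, $\phi$ is real, $\nabla\phi=\xi$ and $\partial_{s}\phi=-\frac12\xi\cdot a\xi$. The amplitude is a polynomial in $\varepsilon$ whose constant term does not vanish on the ray. The construction depends smoothly on the ray, and is uniform over compact families of rays.
\end{property}

One solves the eikonal and transport equations to high order along the ray, starting from a phase with Hessian $\ii I$. Lower order terms of $\cA$ affect only the transport equations.

\begin{proof}[Proof of Theorem \ref{thm:nonlocal}]
If $a^{\perp}=\gamma a$ with $\gamma$ constant, the right-hand side of (\ref{eq:CH}) solves (\ref{eq:bsde}). We may then take $\Phi_{t}(f)=\e^{\alpha\gamma f}-1$, or the identity if $\gamma=0$. For the rest of the proof, suppose that (\ref{eq:pde}) is smoothly linearisable.

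\emph{Step 1: the equation at second order.} Composing with affine maps, we may assume that
\begin{equation*}
\Phi_{t}(f)=f+\tfrac{\alpha}{2}B_{t}(f,f)+o(\Vert f\Vert_{\infty}^{2}),
\end{equation*}
where $B_{t}:E\times E\to E$ is bounded, bilinear and symmetric, and $B_{t}-B_{0}=O(t)$. Let $P_{s,t}$ be the transition operators of $Y$. By (\ref{eq:series}), $T_{0,t}$ has derivative $P_{0,t}$ at zero, so $R_{0,t}=P_{0,t}$. Comparing second order terms and polarising gives, for $f,g\in C_{c}^{\infty}$,
\begin{equation*}
\int_{0}^{t}P_{0,s}\big[\nabla P_{s,t}f\cdot a^{\perp}\nabla P_{s,t}g\big]\ud s+B_{0}(P_{0,t}f,P_{0,t}g)=P_{0,t}B_{t}(f,g).
\end{equation*}
Write $\cA=\cA_{0}$, $B=B_{0}$ and $\langle\nu,w\rangle=\int\nu w\ud y$. We have $P_{0,t}f=f+t\cA f+o(t)$ uniformly. For $\nu\in C_{c}^{\infty}$, the backward equation gives
\begin{equation*}
\langle\nu,P_{r,t}w-w\rangle=\int_{r}^{t}\langle\cA_{s}^{*}\nu,P_{s,t}w\rangle\ud s,
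\end{equation*}
first for $w\in C_{c}^{\infty}$, and then for bounded Borel $w$. Using this twice yields $\langle\nu,P_{0,t}w-w\rangle=t\langle\cA^{*}\nu,w\rangle+o(t)$. Letting $t\downarrow0$, we obtain
\begin{equation}
\langle\cA^{*}\nu,B(f,g)\rangle-\langle\nu,B(\cA f,g)+B(f,\cA g)\rangle=\langle\nu,\nabla f\cdot a^{\perp}\nabla g\rangle+\mathcal R,
\label{eq:hom}
\end{equation}
where $|\mathcal R|\leq C\Vert\nu\Vert_{1}\Vert f\Vert_{\infty}\Vert g\Vert_{\infty}$. This extends multilinearly to complex test functions.

\emph{Step 2: proportionality.} Fix $y_{0}$, and $\xi,\eta\in\R^{k}$ with $\xi\cdot a(y_{0})\eta=0$. Take a non-zero $\chi\in C_{c}^{\infty}$ with $\chi\geq0$, put $\chi_{R}(y):=\chi(R(y-y_{0}))$, and let
\begin{equation*}
f=\chi_{R}\e^{\ii R^{2}\xi\cdot y},\qquad g=\chi_{R}\e^{\ii R^{2}\eta\cdot y},\qquad\nu=R^{k}\chi_{R}\e^{-\ii R^{2}(\xi+\eta)\cdot y}.
\end{equation*}
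As $R\to\infty$, we have $\cA f=-\frac12R^{4}(\xi\cdot a(y_{0})\xi)f+O(R^{3})$ uniformly. The corresponding estimates hold for $\cA g$, and for $\cA^{*}\nu$ in $L^{1}$. The leading terms on the left of (\ref{eq:hom}) cancel, leaving $O(R^{3})$. The right-hand side is $-R^{4}(\xi\cdot a^{\perp}(y_{0})\eta)\int\chi^{3}+O(R^{3})$. Thus vectors which are orthogonal for $a(y_{0})$ are orthogonal for $a^{\perp}(y_{0})$, and (i) follows.

\emph{Step 3: colliding beams.} Under the hypotheses of (ii), we now have $a^{\perp}=\gamma(y)a$ with $\gamma$ smooth. Define
\begin{equation*}
\tau(\nu,f,g):=\langle\nu,B(f,g)-\gamma fg\rangle,
\end{equation*}
so that $|\tau(\nu,f,g)|\leq C\Vert\nu\Vert_{1}\Vert f\Vert_{\infty}\Vert g\Vert_{\infty}$. Use the identity $\nabla f\cdot a\nabla g=\cA(fg)-f\cA g-g\cA f$ in (\ref{eq:hom}). For test functions supported in a fixed compact set, it gives
\begin{equation}
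\tau(\cA^{*}\nu,f,g)-\tau(\nu,\cA f,g)-\tau(\nu,f,\cA g)=-\langle\nu,\nabla\gamma\cdot a\nabla(fg)\rangle+\mathcal R',
\label{eq:hom2}
\end{equation}
where $\mathcal R'$ obeys the same type of bound as $\mathcal R$.

Suppose that $\gamma$ is not constant. After an affine change of coordinates, $a(0)=I$ and $\nabla\gamma(0)$ is a non-zero multiple of $e_{1}$. Let $(y(s),\zeta(s))$ be the ray through $(0,e_{1})$ at $s=0$. Since $k\geq2$, there is a smooth $\zeta^{\perp}(s)$, with $\zeta^{\perp}(0)=e_{2}$, such that $\zeta(s)$ and $\zeta^{\perp}(s)$ are orthonormal for $a(y(s))$.

Let $s_{0}>0$ be small. For $(u,\omega)$ in the rectangle $[-\frac12,\frac12]\times[\frac\pi3,\frac{2\pi}3]$, consider the two rays which pass through $y(s_{*})$ at time $s_{*}:=us_{0}$ with the momenta
\begin{equation*}
\xi=\tfrac12\big((1+\cos\omega)\zeta(s_{*})+\sin\omega\,\zeta^{\perp}(s_{*})\big),\qquad\eta=\zeta(s_{*})-\xi.
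\end{equation*}
These satisfy
\begin{equation}
\xi+\eta=\zeta(s_{*}),\qquad\xi\cdot a(y(s_{*}))\eta=0.
\label{eq:res}
\end{equation}
Divide the positions of the two rays at the times $\pm s_{0}$ by $s_{0}$. As $s_{0}\downarrow0$, the resulting functions of $(u,\omega)$ converge in $C^{1}$ to
\begin{equation*}
\pm e_{1}-(\pm1-u)\eta_{0}(\omega)\qquad\text{and}\qquad\pm e_{1}-(\pm1-u)\xi_{0}(\omega),
\end{equation*}
where
\begin{equation*}
\eta_{0}=\sin\tfrac\omega2\,\big(\sin\tfrac\omega2\,e_{1}-\cos\tfrac\omega2\,e_{2}\big),\qquad\xi_{0}=\cos\tfrac\omega2\,\big(\cos\tfrac\omega2\,e_{1}+\sin\tfrac\omega2\,e_{2}\big).
\end{equation*}
Polar coordinates about $\pm e_{1}$ show that all four limits are bi-Lipschitz. We fix $s_{0}$ so small that:
\begin{itemize}
\item the four endpoint maps are bi-Lipschitz;
\item $\nabla\gamma\cdot a\zeta$ does not vanish along the central ray;
\item at time $s$, each of the other rays is at distance at least $c|s-s_{*}|$ from $y(s)$.
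\end{itemize}

Let $f$ and $g$ be Gaussian beams for $\cA$ along the two rays. Let $\nu$ be $\varepsilon^{-k/2}$ times the complex conjugate of a beam for $\cA^{*}$ along the central ray. Then $\Vert\nu\Vert_{1}$, $\Vert f\Vert_{\infty}$ and $\Vert g\Vert_{\infty}$ are bounded. Taking $j$ large in Property \ref{pr:beam}, we deduce from (\ref{eq:hom2}) that
\begin{equation*}
\big[\tau(\nu,f,g)\big]_{s=-s_{0}}^{s=s_{0}}=\ii\varepsilon\int_{-s_{0}}^{s_{0}}\langle\nu,\nabla\gamma\cdot a\nabla(fg)\rangle\ud s+O(\varepsilon).
\end{equation*}
By (\ref{eq:res}), the total phase of the integrand is real and stationary, in both $s$ and $y$, at $(s_{*},y(s_{*}))$. Its imaginary part is at least a constant times the squared distance to this point. Rescale the $k+1$ variables about this point by $\sqrt\varepsilon$. The leading term is a complex Gaussian integral, which cannot vanish, multiplied by $\nabla\gamma\cdot a\zeta$ and by non-zero amplitudes. Its order is $\varepsilon\cdot\varepsilon^{-1}\cdot\varepsilon^{-k/2}\cdot\varepsilon^{(k+1)/2}$. So, for small $\varepsilon$ and uniformly in $(u,\omega)$,
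\begin{equation}
\Big|\big[\tau(\nu,f,g)\big]_{s=-s_{0}}^{s=s_{0}}\Big|\geq c\sqrt\varepsilon.
\label{eq:signal}
\end{equation}

\emph{Step 4: many collisions.} Let $(u,\omega)$ run through a grid of mesh $\sqrt\varepsilon$. This gives at least $c/\varepsilon$ pairs $(f_{l},g_{l})$, all meeting the same $\nu$. At each of the times $\pm s_{0}$, the centres of the $f_{l}$ are $c\sqrt\varepsilon$-separated, as are those of the $g_{l}$. By Gaussian decay, $\sum_{l}|f_{l}|$ and $\sum_{l}|g_{l}|$ are bounded at those times, uniformly in $y$ and $\varepsilon$.

Let $c_{l}$ be arbitrary complex numbers of modulus one, and let $\varsigma_{l}$ be independent random signs. At $s=\pm s_{0}$,
\begin{equation*}
\Big|\sum_{l}c_{l}\tau(\nu,f_{l},g_{l})\Big|=\Big|\E\,\tau\Big(\nu,\sum_{l}\varsigma_{l}c_{l}f_{l},\sum_{l}\varsigma_{l}g_{l}\Big)\Big|\leq C.
\end{equ*}
Choose the $c_{l}$ to make all the increments in (\ref{eq:signal}) positive. Summing them gives $c\varepsilon^{-1/2}\leq2C$, which fails for small $\varepsilon$. Hence $\gamma$ is constant.
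\end{proof}

\section{Applications}
\label{sec:app}

The first three examples have one period. In them $\alpha=1$, $\mathbb P=\Q^{0}$, and the factor has $m\geq2$ outcomes with probabilities $\lambda_{i}$. Formula (\ref{eq:CH}) then says that
\begin{equation}
\min_{\theta}\E[\e^{F-\theta\cdot\Delta S}]=\big(\E[\e^{F/p}]\big)^{p}.
\label{eq:oneperiod}
\end{equation}

\begin{example}[One spare stock]
\label{ex:spare}
Let $p>1$ be arbitrary, and let $R\geq1$ be a bounded integer-valued random variable with mean $p$. Independently of $R$, draw independent $J_{1},J_{2},\ldots$ with law $(\lambda_{i})$. Let the factor be $J_{1}$, and take $m$ stocks with
\begin{equation*}
\Delta S^{i}=\#\{l\leq R:J_{l}=i\}-p1_{\{J_{1}=i\}}.
\end{equation*}
Up to a constant, any claim is $pu(J_{1})$ with $\sum_{i}\lambda_{i}\e^{u(i)}=1$. For $\theta^{i}=-u(i)$ we have $\e^{F-\theta\cdot\Delta S}=\prod_{l\leq R}\e^{u(J_{l})}$. This is a probability density which changes only the common law of the $J_{l}$, so it leaves $\Delta S$ centred. Hence $\theta$ is the minimiser, and (\ref{eq:oneperiod}) holds.
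\end{example}

\begin{corollary}
\label{cor:count}
Let $1<p<\infty$, and fix a factor law with $m\geq2$ outcomes. A one-period market with $d$ bounded stocks which is linearisable with power $p$ exists if and only if either $d\geq m$, or $d=m-1$ and $p$ is an integer.
\end{corollary}

\begin{proof}
The factor has rank $m-1$, so necessity follows from Theorem \ref{thm:many}. For sufficiency use replica form or Example \ref{ex:spare}, adding constant stocks if necessary.
\end{proof}

\begin{example}[Unbounded jumps]
Let $m=2$, and let $\Gamma$ be independent of the factor and gamma distributed with shape $p-1$. Set $\Delta S=-\Gamma/\lambda_{1}$ in the first state and $\Delta S=\Gamma/\lambda_{2}$ in the second. For $-\lambda_{2}<\theta<\lambda_{1}$ we have $\lambda_{1}M_{1}^{-q}=\lambda_{1}-\theta$ and $\lambda_{2}M_{2}^{-q}=\lambda_{2}+\theta$. So (\ref{eq:fes}) holds on this interval, (\ref{eq:match}) is always solvable, and (\ref{eq:oneperiod}) follows for every $p>1$. Local boundedness is therefore needed for integrality.
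\end{example}

\begin{example}[Integer powers with two stocks]
\label{ex:exotic}
With $x=\e^{-\theta^{1}}$ and $y=\e^{-\theta^{2}}$, let
\begin{equation*}
P_{1}=1+x,\qquad P_{2}=\frac{(1+x)(1+y+xy)}{x},\qquad P_{3}=\frac{1+y+xy}{xy}.
\end{equation*}
These are Laurent polynomials with positive coefficients, and $\sum_{i}1/P_{i}=1$. Take $\lambda=(\frac12,\frac16,\frac13)$ and an integer $p\geq2$. The functions $M_{i}=(\lambda_{i}P_{i})^{p-1}$ are Laplace transforms of finitely supported laws. They satisfy (\ref{eq:fes}), and their gradients at zero are affinely independent. By Theorem \ref{thm:many}(ii) the market is linearisable. It is not of replica form, since $M_{1}/M_{2}$ is not an exponential. So for $d\geq2$ the restriction to non-integer $p$ in Theorem \ref{thm:many}(iii) cannot be dropped.
\end{example}

\subsection{Entropy minimisation in a jump model}

Let $\mathbb F$ be generated by two counting processes $Y$ and $Y'$ without common jumps. Suppose that their $\mathbb P$-intensities $a$ and $a'$ are predictable functionals of $Y$, bounded and bounded away from zero. Let
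\begin{equation*}
\ud S_{t}=\sigma_{t}\big(\ud Y_{t}-q\ud Y'_{t}\big),\qquad q=1/(p-1),
\end{equation*}
where $p>1$ and $\sigma$ is positive, predictable and locally bounded. The equivalent local martingale measures are those for which the intensities are in the ratio $1:(p-1)$. Let $\Q^{*}$ be the one under which $Y$ has intensity $\lambda:=a^{1/p}(qa')^{1-1/p}$. An intensity $\eta$ has entropy rate $\eta\log(\eta/a)-\eta+a$ relative to $a$. Adding the rates for $Y$ and $Y'$ shows that every such measure $\Q$ satisfies
\begin{equation*}
I_{0}(\Q|\mathbb P)=I_{0}(\Q|\Q^{*})+\E^{\Q}[V],\qquad V:=\int_{0}^{T}(a_{t}+a'_{t}-p\lambda_{t})\ud t.
\end{equation*}
With $\Q^{*}$ as reference measure, the factor is autonomous and the market has Poisson replica form. Since $V$ is a claim, Theorem \ref{thm:one} gives
\begin{equation*}
I_{0}(\Q^{0}|\mathbb P)=-p\log\E^{\Q^{*}}[\e^{-V/p}],\qquad\pi_{0}(F)=\frac{p}{\alpha}\log\frac{\E^{\Q^{*}}[\e^{(\alpha F-V)/p}]}{\E^{\Q^{*}}[\e^{-V/p}]}.
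\end{equation*}
In terms of the squared correlation $\rho^{2}=1-1/p$ under $\Q^{*}$, the first formula yields
\begin{equation*}
I_{0}(\Q^{0}|\mathbb P)=I_{0}(\Q^{*}|\mathbb P)-\tfrac12(1-\rho^{2})\,\mathrm{var}^{\Q^{*}}[V]+O\big((1-\rho^{2})^{2}\Vert V\Vert_{\infty}^{3}\big).
\end{equation*}
This is a pure jump counterpart of the high correlation expansion in \cite[Section 6.1]{m13}, with $V$ in the role of half the mean-variance trade-off.

\section{Conclusions}

With one locally bounded stock, the only non-degenerate source of the distortion formula is the replica structure (\ref{eq:rep}), of which constant correlation is the Brownian case. In the multi-factor diffusion models of Theorem \ref{thm:nonlocal}(ii), smooth non-local transformations do not enlarge the class of linearisable equations. Three cases remain open. We have not listed the solutions of (\ref{eq:fe}) for integer $p$ and $d\geq2$, where Example \ref{ex:exotic} points to an algebraic classification. For markets with jumps and $0<n<d$ we have the criterion of Proposition \ref{prop:local}, but no normal form. Finally, we do not know whether a non-local linearisation can exist for a single diffusion factor with state-dependent correlation.

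\end{document}
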